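\documentclass[12pt,twoside]{article}
\usepackage{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[T1]{fontenc}

\newtheorem{Theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathds 1}
\newcommand{\Risk}{\mathit{Risk}}

\title{\textbf{A Short Proof of Logarithmic Stochastic Regret for Online Survival Analysis}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the main theorem of Fernandez, Gaillard, de Vilmarest and Wintenberger: the Online Newton Step (ONS) has logarithmic stochastic regret on censored survival data with Poisson arrivals. The proof combines the moments of a truncated exponential variable, one supermartingale and an induction on time. It needs no general stochastic regret theorem and no auxiliary losses. It also avoids a time-uniform bound on the number of individuals at risk, which the original argument uses and which does not hold. Our bound is valid for all horizons at once, with a learning rate that does not depend on the horizon, and we recover the original explicit constants.

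\smallskip
\noindent\textit{Keywords: Online learning, survival analysis, Online Newton Step, stochastic regret.}
\end{abstract}

\section{Introduction}

Survival analysis deals with waiting times, such as the lifetime of a machine or of a subscription, when some of them are censored before they end. If individuals keep entering the study, the likelihood is revealed one period at a time. The contributions of successive periods are dependent, since one individual may stay at risk during several of them.

Online convex optimization suits such data. An algorithm chooses a parameter $\theta_t$ in a convex set $\Theta$ and then observes the negative log-likelihood $\ell_t$ of the period $(t-1,t]$. With $L_t$ the conditional expectation of $\ell_t$ given the past, its stochastic regret is
\[
\Risk_n:=\sum_{t=1}^nL_t(\theta_t)-\min_{\theta\in\Theta}\sum_{t=1}^nL_t(\theta).
\]
Fernandez et al.~\cite[Theorem~2]{FGVW} state that ONS, tuned with an explicit constant $\gamma$, satisfies $\Risk_n=\mathcal O(\log(n/\varrho)/\gamma)$ with probability $1-4\varrho$. Their argument bounds the number $R_t$ of individuals at risk by two Chernoff inequalities and computes $L_t$ by a triple integration. It then truncates the losses and applies the general regret theorem of Wintenberger~\cite{W}, which itself rests on self-normalized and Poissonian martingale inequalities.

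In this paper we prove the theorem directly. The count $R_t$ is a Poisson variable, so its tail is immediate. All that we need about $L_t$ follows from the first two moments of a truncated exponential variable. These moments give an exp-concavity inequality whenever $\gamma(R_t+\lambda)\|\theta_t-\theta^*\|$ is small, where $\lambda$ is the arrival rate and $\theta^*$ is the true parameter. We show by induction that this product always stays small. At first it does so because $\gamma$ is small. Later it does so because the inequality that bounds the regret up to time $t-1$ also forces $\theta_t$ to be close to $\theta^*$. Beyond elementary facts on Poisson processes, the only result we quote is Ville's inequality.

The induction also closes a gap. Lemma~4 of \cite{FGVW} asserts that, with probability $1-\varrho$, one constant bounds $R_t$ for all $t$. But $R_t$ is at least the number of arrivals in $(t-1,t]$, and these numbers are i.i.d.\ Poisson, so $\sup_tR_t=\infty$ almost surely. Using a union bound over $t\le n$ in its place makes the learning rate of \cite{FGVW} depend on $n$, and the regret bound becomes of order $\log^3n$. We obtain the announced order $\log n$ with the announced learning rate. All references to \cite{FGVW} are to the arXiv version of February 2024. Its deterministic result on the SurvONS algorithm is independent of this theorem and is not treated here.

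Several ingredients come from earlier work. ONS and its pathwise inequality are due to Hazan et al.~\cite{HAK}, and high-probability analyses were given by Mahdavi et al.~\cite{MZJ} and Wintenberger~\cite{W}. The idea of drawing lower bounds from the newly arrived individuals is that of \cite{FGVW}. The equality between expected event counts and expected cumulative hazard is classical; see Andersen and Gill~\cite{AG}. Our supermartingale follows Catoni~\cite{C} and Wang and Ramdas~\cite{WR}. Bounding an estimation error by a log-determinant divided by a smallest eigenvalue goes back to Lai and Wei~\cite{LW}. The terminal term of the ONS inequality is used to localize the iterates in bandit convex optimization; see Lattimore~\cite{L}. An initial phase followed by a local phase appears in the study of Kalman recursions by de Vilmarest and Wintenberger~\cite{VW}. Recently, Xu et al.~\cite{XLS} studied bandits under the Cox model, assuming linear growth of the information matrix. We know of no other proof of the theorem considered here.

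\section{Background on parametric inference}

\subsection{Notation}
Individual $i$ has an arrival time $\tau_i$, covariates $x_i\in\mathbb R^d$, an event time $t_i=\tau_i+T_i$ and a censoring time $c_i=\tau_i+C_i$. Its observation ends at $u_i:=t_i\wedge c_i$. It is \emph{at risk} in period $t$ if $\tau_i\le t$ and $u_i>t-1$, and $R_t$ is the number of such individuals. Its event indicator and its exposure in that period are
\[
y_{it}:=\one\{t-1<t_i\le c_i\wedge t\},\qquad
w_{it}:=\big(u_i\wedge t-\tau_i\vee(t-1)\big)_+ .
\]
Both lie in $[0,1]$, and both vanish unless $i$ is at risk.

\subsection{Sequential likelihood}
For the hazard rate $\exp(\theta^\top x_i)$, the negative log-likelihood of period $t$ is
\begin{equation}\label{eq:loss}
\ell_t(\theta):=\sum_i\big(w_{it}\,e^{\theta^\top x_i}-y_{it}\,\theta^\top x_i\big),\qquad\theta\in\Theta .
\end{equation}
We work under the boundedness conditions used in \cite[Appendix~C]{FGVW}.

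\begin{assumption}[Bounded domain and covariates]\label{ass:bounded}
The set $\Theta\subset\mathbb R^d$ is convex and compact. Its diameter and the norms of its elements are at most $D$, and $\|x_i\|\le x_\infty$ for all $i$.
\end{assumption}

Set $b:=e^{Dx_\infty}$. Since $|w_{it}e^{\theta^\top x_i}-y_{it}|\le b$, we have
\begin{equation}\label{eq:grad}
\|\nabla\ell_t(\theta)\|\le bx_\infty R_t,\qquad\theta\in\Theta .
\end{equation}
If $D$ bounds only the diameter, all our proofs hold unchanged with $b:=\exp\big(x_\infty\max\{D,\max_{\theta\in\Theta}\|\theta\|\}\big)$.

\section{Online convex optimization}

ONS with learning rate $\gamma>0$ starts from a point $\theta_1\in\Theta$ and the matrix $V_0:=(\gamma D)^{-2}I_d$. With $g_t:=\nabla\ell_t(\theta_t)$ and $\|v\|_V^2:=v^\top Vv$, it sets
\[
V_t:=V_{t-1}+g_tg_t^\top,\qquad
\theta_{t+1}:=\arg\min_{\theta\in\Theta}\big\|\theta-\theta_t+\gamma^{-1}V_t^{-1}g_t\big\|_{V_t}.
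\]
The next lemma is the inequality of Hazan et al.~\cite{HAK}. Its first term is usually discarded, but we need it.

\begin{Lemma}\label{lem:ons}
Let $\theta^*\in\Theta$ and $U_t:=\gamma\,g_t^\top(\theta_t-\theta^*)$. For every $n\ge1$,
\[
\gamma^2\|\theta_{n+1}-\theta^*\|_{V_n}^2+\sum_{t=1}^n(2U_t-U_t^2)
\le1+d\log\Big(1+\gamma^2D^2\sum_{t=1}^n\|g_t\|^2\Big).
\]
\end{Lemma}

The proof is recalled in Appendix~\ref{app:oco}.

\section{Stochastic setting}

\subsection{Stochastic model}
The model is that of \cite[Section~4 and Appendix~C]{FGVW}. The arrival times form a Poisson process of intensity $\lambda$ on $(0,\infty)$. The marks $(x_i,T_i,C_i)$ are independent copies of a triple $(x,T,C)$, independent of the arrivals. Given $x$, the durations $T$ and $C$ are independent, and $T$ is exponential with rate $\exp(\theta^{*\top}x)$ for some $\theta^*\in\Theta$. From now on $\theta^*$ denotes this parameter, also in the definition of $U_t$.

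The $\sigma$-algebra $\mathcal F_t$ is generated by the observations up to time $t$, namely $(\tau_i,x_i,u_i\wedge t,\one\{t_i\le c_i\wedge t\})$ for all $i$ with $\tau_i\le t$. We write $\E_t$ for the conditional expectation given $\mathcal F_t$, so that $L_t(\theta)=\E_{t-1}[\ell_t(\theta)]$. The design condition is Assumption~2 of \cite{FGVW}.

\begin{assumption}\label{ass:design}
For some $A>0$, we have $\E\big[xx^\top\one\{T\le C\}(1-T)_+\big]\succcurlyeq AI_d$.
\end{assumption}

\subsection{Local stochastic exp-concavity}
As noted in \cite{FGVW}, the losses \eqref{eq:loss} are not stochastically exp-concave. We need an inequality of that type only between $\theta_t$ and $\theta^*$, and only in periods where the conditional mean of $U_t$ is small.

\begin{Lemma}\label{lem:local}
Let $\gamma\le1/(16b^3)$. On the event $\{\E_{t-1}[U_t]\le1/(8b)\}$,
\[
\gamma\big(L_t(\theta_t)-L_t(\theta^*)\big)\le\E_{t-1}[U_t-2U_t^2].
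\]
\end{Lemma}

\subsection{Stochastic regret}
Fix $0<\varrho\le1/4$; for larger $\varrho$ the statement of \cite{FGVW} is empty. Define
\[
G:=bx_\infty\big(5\lambda b+\log(2/\varrho)\big),\qquad
\beta_n:=1+d\log(1+n^2)+2\log(1/\varrho).
\]

\begin{Theorem}\label{thm:main}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:design}, run ONS on the losses \eqref{eq:loss} with any learning rate $0<\gamma\le\lambda A/(50\,bG^2)$. With probability at least $1-3\varrho$, simultaneously for all $n\ge1$,
\[
\Risk_n\le\frac1{2\gamma}\Big(1+d\log\Big(1+\gamma^2D^2\sum_{t=1}^n\|g_t\|^2\Big)+2\log\frac1\varrho\Big)\le\frac{\beta_n}{2\gamma}.
\]
In particular $\Risk_n=\mathcal O(\log(n/\varrho)/\gamma)$.
\end{Theorem}

The stochastic exp-concavity constant used in \cite{FGVW} is
\[
\gamma_0:=\frac{\lambda A}{bG_0^2},\qquad\text{where}\quad
G_0:=32\,b(1+b)x_\infty\big(4\lambda+1+\log(2/\varrho)\big)\ge25\,G .
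\]
Theorem~\ref{thm:main} therefore covers both the rate $\gamma_0$ named in \cite[Theorem~2]{FGVW} and the rate $\gamma_0/3$ used in its proof. We also recover \cite[Corollary~1]{FGVW} and the explicit form of the regret bound.

\begin{Corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(a)] With probability at least $1-3\varrho$, the averages $\bar\theta_n:=\frac1n\sum_{t=1}^n\theta_t$ satisfy
\[
\|\bar\theta_n-\theta^*\|^2\le\frac{b\,\beta_n}{\lambda A\gamma n},\qquad n\ge1 .
\]
\item[(b)] If $\gamma=\gamma_0/3$, then for each $n\ge1$, with probability at least $1-4\varrho$,
\[
\Risk_n\le\frac3{2\gamma_0}\Big(1+d\log\Big(1+\frac{n(\gamma_0DG_0)^2}9\Big)\Big)+\frac3{\gamma_0}\log\frac1\varrho .
\]
\end{enumerate}
\end{Corollary}

Term by term, the bound in (b) is at most the bound $\mathcal B(n)$ of \cite[Appendix~C]{FGVW}. The three statements of this section are proved in Appendix~\ref{app:stoch}.

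\section{Conclusions}
The logarithmic stochastic regret of ONS for survival data follows from its pathwise inequality and a second-moment computation for one individual. The number of individuals at risk need not be bounded. It grows at most logarithmically, while $\|\theta_t-\theta^*\|$ decreases polynomially, so a single learning rate serves all horizons.

\appendix

\section{Online convex optimization}\label{app:oco}

\subsection{Proof of Lemma~\ref{lem:ons}}
\begin{proof}
Write $v_t:=\theta_t-\theta^*$. Projecting onto $\Theta$ does not increase the $V_t$-distance to $\theta^*$, so
\[
\gamma^2\|v_{t+1}\|_{V_t}^2\le\|\gamma v_t-V_t^{-1}g_t\|_{V_t}^2
=\gamma^2\|v_t\|_{V_{t-1}}^2+U_t^2-2U_t+g_t^\top V_t^{-1}g_t .
\]
The last term equals $1-\det V_{t-1}/\det V_t$, which is at most $\log(\det V_t/\det V_{t-1})$. Sum over $t$, and use $\gamma^2\|v_1\|_{V_0}^2\le1$ and $V_n\preccurlyeq\big(1+\gamma^2D^2\sum_{t\le n}\|g_t\|^2\big)V_0$.
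\end{proof}

\section{Stochastic setting}\label{app:stoch}

We use two standard facts on a marked Poisson process \cite{K}. The number of its points in a set of finite intensity is a Poisson variable. A sum $\sum_if_i$ of a bounded vector function over those points has covariance $\E\sum_if_if_i^\top$. We also use Ville's inequality \cite{V}: a nonnegative supermartingale with $S_0=1$ satisfies $\mathbb P(\sup_nS_n>1/\varrho)\le\varrho$.

\subsection{Conditional moments}
Let $\nu_t$ be the random measure on covariates defined by $\int f\,d\nu_t:=\E_{t-1}\sum_iy_{it}f(x_i)$.

\begin{Lemma}\label{lem:moments}
We have $\int xx^\top d\nu_t\succcurlyeq\lambda AI_d$. For $\theta\in\Theta$ and $a=a(x):=(\theta-\theta^*)^\top x$,
\begin{gather}
L_t(\theta)-L_t(\theta^*)=\int(e^a-1-a)\,d\nu_t,\qquad
\E_{t-1}[\nabla\ell_t(\theta)]=\int(e^a-1)x\,d\nu_t,\label{eq:mean}\\
\frac{\lambda A}2I_d\preccurlyeq\operatorname{Cov}_{t-1}\big(\nabla\ell_t(\theta)\big)\preccurlyeq2b^2\int xx^\top d\nu_t .\label{eq:cov}
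\end{gather}
In particular $\theta^*$ minimizes every $L_t$, and $\Risk_n=\sum_{t\le n}(L_t(\theta_t)-L_t(\theta^*))\ge0$.
\end{Lemma}

\begin{proof}
Condition on $\mathcal F_{t-1}$. The individuals at risk are the \emph{survivors}, with $\tau_i\le t-1<u_i$, and the \emph{newcomers}, with $t-1<\tau_i\le t$. The survivors are independent of one another, and the newcomers form a marked Poisson process independent of them. A newcomer has $y_{it}=1$ exactly when $T_i\le C_i$ and $\tau_i\le t-T_i$. Integrating over its arrival time gives
\begin{equation}\label{eq:new}
\E\sum_{\text{newcomers}}y_{it}x_ix_i^\top=\lambda\,\E\big[xx^\top\one\{T\le C\}(1-T)_+\big]\succcurlyeq\lambda AI_d,
\end{equation}
which proves the first claim.

Now consider one individual at risk, and put $W:=e^{\theta^{*\top}x_i}w_{it}$ and $Y:=y_{it}$. Its loss is $e^aW-Y\theta^\top x_i$, with gradient $(e^aW-Y)x_i$. For a survivor, conditioning on $\{t_i>t-1\}\cap\{c_i>t-1\}$ leaves $t_i$ and $c_i$ independent, and the exponential law has no memory. So for survivors and newcomers alike, given $(\tau_i,x_i,c_i)$,
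\[
W=\eta\wedge s,\qquad Y=\one\{\eta\le s\},
\]
where $\eta$ is a standard exponential variable and $s\ge0$ is a constant. Under this conditioning,
\[
\E W=\E Y=1-e^{-s}=:p,\qquad
\tfrac12\E W^2=\E[WY]=p-se^{-s}=:k\in[0,p].
\]
The first identity, summed over the individuals, gives \eqref{eq:mean}. Since $-\frac14\le e^a(e^a-1)\le b(b-1)$, we also get
\[
\E(e^aW-Y)^2=p+2e^a(e^a-1)k\in[\,p/2,\;2b^2p\,].
\]
The covariance of $\nabla\ell_t(\theta)$ is the sum of the newcomers' term $\E\sum(e^aW-Y)^2x_ix_i^\top$ and of the survivors' covariances. Each of the latter lies between $0$ and $\E_{t-1}[(e^aW-Y)^2]\,x_ix_i^\top$. Together with \eqref{eq:new}, this gives \eqref{eq:cov}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}
\begin{proof}
Apply Lemma~\ref{lem:moments} at the $\mathcal F_{t-1}$-measurable point $\theta_t$. Then $m:=\E_{t-1}[U_t]=\gamma\int a(e^a-1)\,d\nu_t\ge0$, and
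\[
\Psi:=m-\gamma\big(L_t(\theta_t)-L_t(\theta^*)\big)=\gamma\int\psi(a)\,d\nu_t,
\qquad\psi(a):=\int_0^ase^s\,ds .
\]
As $\psi(a)\ge\frac12a^2\min\{1,e^a\}$ and $e^{|a|}\le b$, we have $2b\,\psi(a)\ge a^2\max\{1,e^a\}$. The right side is at least $a(e^a-1)$ and at least $a^2$. Hence $m\le2b\Psi$, and \eqref{eq:cov} gives $\operatorname{Var}_{t-1}(U_t)\le2b^2\gamma^2\int a^2d\nu_t\le4b^3\gamma\Psi$. Therefore
\[
2\,\E_{t-1}[U_t^2]\le(4bm+8b^3\gamma)\,\Psi\le\Psi,
\]
which is the claim.
\end{proof}

\subsection{Upper and lower bounds}
Define a gradient envelope $G_t$ and the length $n_0$ of the initial phase by
\[
G_t:=G+2bx_\infty\log t,\qquad q:=\frac{G^2}{\lambda A},\qquad n_0:=\lceil q^8/\varrho\rceil .
\]
The hypothesis of Theorem~\ref{thm:main} reads $\gamma\le1/(50bq)$. The next lemma collects the numerical consequences of this choice.

\begin{Lemma}\label{lem:const}
We have $q\ge40b^3$, hence $\gamma\le1/(16b^3)$. Moreover:
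\begin{enumerate}
\item[(i)] $8b\gamma DG_t\le1$ for $t\le n_0$, and $\gamma DG_t\le\sqrt t$ for all $t\ge1$;
\item[(ii)] $512\,b^2G_t^2\beta_t\le\lambda At$ for $t\ge n_0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Put $\kappa:=\log(2/\varrho)\ge2$, so that $G_t\le G(1+\log t)$. Taking traces in Assumption~\ref{ass:design} gives $dA\le x_\infty^2$. With $(5\lambda b+\kappa)^2\ge20\lambda b\kappa$ and $Dx_\infty\le b$, we obtain
\[
q\ge20\,b^3d\kappa\ge40\,b^3,\qquad q\ge5b^2G/x_\infty\ge5DG .
\]

(i) From $\log n_0\le\kappa+8\log q$, $\log q\le3q^{1/3}$ and $b^2\le q^{2/3}/10$,
\[
DG_{n_0}\le DG+2b^2\kappa+16b^2\log q\le(0.2+0.1+4.8)\,q\le6q .
\]
Thus $8b\gamma DG_{n_0}\le48/50$. In particular $\gamma DG\le1/8$, and $\gamma DG_t\le(1+\log t)/8\le\sqrt t$.

(ii) We have $\beta_t\le3d\kappa(1+\log t)$, so $b^2\beta_t\le\frac3{20}q(1+\log t)$. Also $(1+\log t)^3\le18\sqrt t$ for $t\ge1$. As $77\cdot18\le q^2$, for $t\ge q^8$ we get
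\[
\frac{512\,b^2G_t^2\beta_t}{\lambda A}\le77q^2(1+\log t)^3\le q^4\sqrt t\le t.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:events}
Each of the following events has probability at least $1-\varrho$:
\begin{enumerate}
\item[(E1)] $\|g_t\|\le G_t$ and $\E_{t-1}\|g_t\|\le G_t$ for all $t\ge1$;
\item[(E2)] $V_{t-1}\succcurlyeq(\lambda At/8)\,I_d$ for all $t>n_0$;
\item[(E3)] $\sum_{t\le n}\E_{t-1}[U_t-2U_t^2]\le\log(1/\varrho)-\sum_{t\le n}\log(1-U_t+2U_t^2)$ for all $n\ge1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(E1) The variable $R_t$ counts the points of the marked process in a fixed set. It is therefore Poisson, with mean
\[
r=\lambda\int_0^t\mathbb P(s+T\wedge C>t-1)\,ds\le\lambda(1+\E T)\le2\lambda b .
\]
Hence $\E e^{R_t+\lambda}=e^{(e-1)r+\lambda}\le e^{5\lambda b}$. By Markov's inequality, $bx_\infty(R_t+\lambda)>G_t$ has probability at most $\varrho/(2t^2)$, and these bounds sum to less than $\varrho$. We conclude by \eqref{eq:grad}, because $\E_{t-1}R_t$ is $\lambda$ plus the number of survivors, and so is at most $R_t+\lambda$.

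(E2) We have $\E R_t^4=r^4+6r^3+7r^2+r\le(r+2)^4$, so $\E\|g_t\|^4\le G^4$. The martingale $M_n:=\sum_{t\le n}(g_tg_t^\top-\E_{t-1}[g_tg_t^\top])$ has orthogonal increments for the Frobenius norm, so $\E\|M_n\|_F^2\le nG^4$ and
\[
\mathbb P\big(\|M_n\|_F>\lambda An/4\big)\le16q^2/n .
\]
Over the times $n=2^jn_0$, $j\ge0$, these bounds sum to $32q^2/n_0\le\varrho$. Outside the corresponding events, \eqref{eq:cov} gives $V_n\succcurlyeq(\lambda An/2)I_d+M_n\succcurlyeq(\lambda An/4)I_d$ at all these times. For $t>n_0$, choose such an $n$ with $n<t\le2n$ and use $V_{t-1}\succcurlyeq V_n$.

(E3) Let $\xi_t:=\E_{t-1}[U_t-2U_t^2]$. The variable $1-U_t+2U_t^2$ is positive, with conditional mean $1-\xi_t\le e^{-\xi_t}$. So $S_n:=\prod_{t\le n}(1-U_t+2U_t^2)e^{\xi_t}$ is a nonnegative supermartingale, and Ville's inequality applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
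Fix an outcome in (E1), (E2) and (E3); the rest of the argument is deterministic. We show by induction that
\begin{equation}\label{eq:ind}
\gamma\,G_t\,\|\theta_t-\theta^*\|\le\frac1{8b},\qquad t\ge1 .
\end{equation}
For $t\le n_0$ this follows from Lemma~\ref{lem:const}(i).

Suppose that \eqref{eq:ind} holds for all $t\le n$. By (E1), both $|U_t|$ and $\E_{t-1}[U_t]$ are then at most $1/(8b)$ for $t\le n$. For $|z|\le1/8$, the inequality $e^s\le1+s+s^2$ at $s=-z+z^2/2$ gives $-\log(1-z+2z^2)\le z-z^2/2$. So Lemma~\ref{lem:local} and (E3) yield
\[
2\gamma\Risk_n\le2\sum_{t=1}^n\E_{t-1}[U_t-2U_t^2]\le\sum_{t=1}^n(2U_t-U_t^2)+2\log\frac1\varrho .
\]
Combining this with Lemma~\ref{lem:ons}, we get
\begin{equation}\label{eq:key}
\gamma^2\|\theta_{n+1}-\theta^*\|_{V_n}^2+2\gamma\Risk_n
\le1+d\log\Big(1+\gamma^2D^2\sum_{t=1}^n\|g_t\|^2\Big)+2\log\frac1\varrho\le\beta_n,
\end{equation}
where the last step uses $\gamma D\|g_t\|\le\gamma DG_t\le\sqrt t$. Now let $t=n+1>n_0$. Since $\Risk_n\ge0$, inequality \eqref{eq:key}, (E2) and Lemma~\ref{lem:const}(ii) give
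\[
\gamma^2G_t^2\|\theta_t-\theta^*\|^2\le\frac{8\,G_t^2\beta_t}{\lambda At}\le\frac1{64b^2}.
\]
This completes the induction. Hence \eqref{eq:key} holds for every $n\ge1$, and dropping its first term proves the theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}
\begin{proof}
(a) For $|a|\le\log b$ we have $e^a-1-a\ge a^2/(2b)$. By Lemma~\ref{lem:moments} and convexity,
\[
\Risk_n\ge\frac{\lambda A}{2b}\sum_{t=1}^n\|\theta_t-\theta^*\|^2\ge\frac{\lambda An}{2b}\|\bar\theta_n-\theta^*\|^2,
\]
and Theorem~\ref{thm:main} gives the claim.

(b) Let $Q:=\big(\frac1n\sum_{t\le n}(R_t+1)^2\big)^{1/2}$. The function $s\mapsto e^{\sqrt s}$ is convex on $[1,\infty)$, so $\E e^Q\le\frac1n\sum_{t\le n}\E e^{R_t+1}\le e^{1+5\lambda b}$. By Markov's inequality, $bx_\infty Q\le2G\le G_0$ with probability at least $1-\varrho$. On that event \eqref{eq:grad} gives $\sum_{t\le n}\|g_t\|^2\le nG_0^2$. Insert this into the first bound of Theorem~\ref{thm:main}.
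\end{proof}

\end{document}
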